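\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Compact Linearization with a Minimum Number of Equations for Binary Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compact linearization of a binary quadratic problem with positive linear equations uses at
least one equation for each variable that occurs in a product. We show that $\min\{2s,d+1\}$
linear combinations of its equations already force all products to their correct values. Here,
$s$ bounds the number of ones in a solution and $d$ is the dimension of the solution space.
Neither term can be lowered, even by using inequalities and any number of further continuous
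variables. The bound $2s$ extends to problems with arbitrary constraints. For the quadratic
assignment problem and the symmetric quadratic traveling salesman problem of order $\nu$, the
minimum number of linearization constraints is $\Theta(\nu)$.
\end{abstract}

\section{Introduction}

A common way to solve a binary quadratic problem (BQP) is to turn it into a mixed-integer linear
program in which each product $x_ix_j$ has a variable of its own. This idea goes back to
\citet{Fortet}. In its standard form, due to \citet{GW}, a continuous variable
$y_{ij}\in[0,1]$ is tied to its factors by
\begin{align}
 y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1. \label{std}
\end{align}

Several methods need fewer constraints. As usual, bounds on single variables are not counted.
The \emph{compact linearization} of \citet{Liberti}, revised by \citet{M16}, multiplies
assignment constraints by selected variables. The main theorem of \citet{M17} extends it to all
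linear equations with positive coefficients. It was then carried over to inequalities
\citep{M18} and, under the name inductive linearization, to general linear constraints
\citep{M21}. Another approach is to add up constraints that share a factor. It was used by
\citet{GW} and, for the quadratic assignment problem, by \citet{BS}. \citet{PK} study it
systematically and linearize all products of $n$ variables with $2n$ constraints. The method of
\citet{Glover} has $O(n)$ constraints as well, but does not represent the individual products.
In all of these methods, the number of constraints grows at least linearly with the number of
variables involved in products.

We ask how many constraints are really needed. Let $N=\{1,\dots,n\}$ and let $P$ be a set of
two-element subsets of $N$. We start from the problems treated by \citet{M17},
\begin{align}
\min\;\; & c^\top x+\bar c^\top y \nonumber\\
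\text{s.t.}\;\; & \sum_{i\in A_k}a_i^kx_i=b^k && \text{for all } k\in K \label{eqn}\\
 & Cx+\bar Cy\ge\bar b \nonumber\\
 & y_{ij}=x_ix_j && \text{for all } \{i,j\}\in P \nonumber\\
 & x\in\{0,1\}^N, \nonumber
\end{align}
where $A_k\subseteq N$ and all $a_i^k$ and $b^k$ are positive. Let $X\ne\emptyset$ be the set of
binary vectors that satisfy the constraints involving $x$ alone. Let $s\in N$ be an upper bound
on the number of ones of a vector in $X$, and let $d$ be the dimension of an affine space that
contains $X$. For instance, $s$ may be computed by linear programming, and $d$ may be taken as
$n$ minus the rank of~(\ref{eqn}).

In this paper, we show that the conclusion of Mallach's theorem already follows from
$\min\{2s,d+1\}$ explicit linear combinations of his equations (Theorem~\ref{thm:main}). The
first term depends neither on $n$ nor on $|K|$ or $|P|$. With a variable for every pair and
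$n+s$ further continuous variables, $2s$ equations suffice for arbitrary constraints
(Theorem~\ref{thm:any}). We then prove that both $2s$ and $d+1$ are exactly optimal in the worst
case (Theorem~\ref{thm:lower}). These results concern the size of exact formulations, and we make
no claim about solution times. In fact, we show that so few constraints come at the price of
larger coefficients and weaker relaxations. We close with two applications.

Our tools come from the study of neighborly polytopes. Squares of polynomials expose the faces of
cyclic polytopes \citep{Gale}, so that $2s+1$ moments determine a nonnegative vector with $s$
nonzero entries \citep{DT05}. Uniqueness under box constraints is treated by \citet{DT10}.
Obstructions of van Kampen--Flores type to projections that preserve all vertices of a polytope
were given by \citet{Sanyal}. \citet{MP} showed that, for $s\ge2$ and $n\ge2s+2$, the smallest
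dimension of such a projection of the $(n,s)$-hypersimplex is $2s$. This is the geometric fact
behind our lower bound of $2s$. What we add is the connection to linearizations, and a choice of
multipliers that needs one equation less than the moments do and thereby meets this bound.

\section{Aggregated Compact Linearization}\label{s:agg}

We first recall the construction of \citet{M17}. One chooses a set $B_k\subseteq N$ for each
$k\in K$ and multiplies the $k$-th equation~(\ref{eqn}) by every $x_j$ with $j\in B_k$. We replace
a square $x_j^2$ by $x_j$ and any other product by a variable $y_{ij}=y_{ji}\in[0,1]$. With
$a_j^k=0$ for $j\notin A_k$, this gives
\begin{align}
 \sum_{i\in A_k\setminus\{j\}}a_i^ky_{ij}=(b^k-a_j^k)\,x_j
 \qquad\text{for all } j\in B_k,\ k\in K. \label{cmp}
\end{align}
Let $Q$ be the set of pairs that occur in~(\ref{cmp}). The sets $B_k$ are chosen such that
$Q\supseteq P$. Mallach's two conditions can be merged into one.

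\begin{cond}\label{c:M}
For every $\{i,j\}\in Q$, there are $k,\ell\in K$ with $(i,j)\in A_k\times B_k$ and
$(j,i)\in A_\ell\times B_\ell$.
\end{cond}

His theorem states that, under this condition, the $\sum_k|B_k|$ equations~(\ref{cmp})
imply~(\ref{std}), and thus $y_{ij}=x_ix_j$, for all $x\in X$ and $\{i,j\}\in Q$.

We need only a consequence of Condition~\ref{c:M}, which we state for monomials of any degree.
For a family $Q$ of subsets of $N$, let $\hat y(x)$ be the vector with entries
$\hat y_T(x)=\prod_{i\in T}x_i$, $T\in Q$.

\begin{cond}\label{c:w}
Each $T\in Q$ has at least two elements, and there are numbers $w_{Tj}>0$ for $j\in T\in Q$ and
$\beta_j\in\R$ for $j\in N$ such that the linear forms
\[
 v_j=v_j(x,y)=\sum_{T\in Q:\,j\in T}w_{Tj}\,y_T-\beta_jx_j,\qquad j\in N,
\]
vanish at $(x,\hat y(x))$ for all $x\in X$.
\end{cond}

To derive Condition~\ref{c:w} from Condition~\ref{c:M}, add up all equations~(\ref{cmp}) with the
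same factor $x_j$. The sum has the form $v_j=0$, where $w_{\{i,j\}j}$ is the sum of $a_i^k$ over
all $k$ with $(i,j)\in A_k\times B_k$. Condition~\ref{c:M} says precisely that all these weights
are positive. In this case, every linear combination of the equations $v_j=0$ is also one of the
equations~(\ref{cmp}).

Fix an integer $\rho\ge1$ such that
\begin{align}
 \sum_{i\in T\setminus\{j\}}w_{Ti}\le\rho\,w_{Tj}\qquad\text{for all } j\in T\in Q, \label{rho}
\end{align}
and put
\[
 M=100\rho^2,\qquad t_j=M^j,\qquad R=\{-1\}\cup\{1,2,\dots,2s-1\}.
\]
The set $R$ has $2s$ elements. With $\pi\in\R^R$ we associate the multipliers
$\lambda_j=\sum_{r\in R}\pi_rt_j^r$, $j\in N$. The next lemma makes them large outside a given
set $S$ and negative on all of $S$ but one element. One exception is harmless because every
product has two factors, and this is where an equation is saved.

We will use the polynomials
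\[
 p_U(t)=\prod_{i\in U}(1-t/t_i)^2=1-\sigma_1t+\sigma_2t^2-\dots,\qquad U\subseteq N.
\]
Let $\delta=2/(M-1)\le2/99$. If all elements of $U$ exceed an integer $h\ge0$, then
\begin{align}
 0\le\sigma_1\le\delta/M^h,\qquad 0\le\sigma_2\le\sigma_1^2/2,\qquad
 p_U(t_j)\ge\tfrac12\quad\text{for } j\in N\setminus U. \label{est}
\end{align}
Indeed, $\sigma_1=2\sum_{i\in U}M^{-i}$ and $\sigma_2$ are the first two elementary symmetric
functions of the numbers $1/t_i$, each taken twice. In $p_U(t_j)$, the factors with $i<j$ are at
least one, and those with $i>j$ have a product of at least
$1-2\sum_{i>j}M^{j-i}\ge1-\delta$.

\begin{lemma}\label{lem:mult}
Let $S\subseteq N$ with $1\le|S|\le s$, and let $h=\min S$. There are $\pi\in\R^R$ and
$\kappa\in(3\rho,4\rho]$ such that
\[
 -\kappa\le\lambda_h\le3,\qquad \lambda_i=-\kappa\ \text{ for } i\in S\setminus\{h\},\qquad
 \lambda_j>\rho\kappa\ \text{ for } j\notin S.
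\]
Moreover, $\pi_{-1}=t_h$ and $|\pi_1|\le1$.
\end{lemma}
\begin{proof}
Let $\tau=t_h$, $U=S\setminus\{h\}$, and
\[
 g(t)=\Big(\frac{\tau}{t}+4\rho+\frac t\tau\Big)\,p_U(t).
\]
The exponents of $t$ in $g$ lie between $-1$ and $2|U|+1\le2s-1$. Let $\pi_r$ be the coefficient
of $t^r$ for $r\in R$, and let $\kappa$ be the constant term. Then $\lambda_j=g(t_j)-\kappa$.
By~(\ref{est}), $\kappa=4\rho-\tau\sigma_1$ lies in $[4\rho-\delta,4\rho]$.

For $i\in U$, we have $g(t_i)=0$ and hence $\lambda_i=-\kappa$. From $0\le p_U(\tau)\le1$ we get
$0\le g(\tau)\le4\rho+2$, so that $-\kappa\le\lambda_h\le2+\delta$. For $j\notin S$, one of
$\tau/t_j$ and $t_j/\tau$ is at least $M$. Thus~(\ref{est}) gives
\[
 \lambda_j\ge M/2-4\rho>4\rho^2\ge\rho\kappa.
\]
Finally, $\pi_{-1}=\tau$ and $\pi_1=1/\tau-4\rho\sigma_1+\tau\sigma_2$. As $\tau\ge100\rho^2$ and
$\sigma_1\le\delta/\tau$, each of these three terms has absolute value at most $1/100$.
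\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{c:M}, or only Condition~\ref{c:w}, is satisfied. Let
$\xi^0,\dots,\xi^d\in\R^N$ be points whose affine hull contains $X$. For all $x\in X$ and
$y\in[0,1]^Q$, each of the two systems
\begin{align}
 \sum_{j\in N}M^{jr}\,v_j(x,y)&=0 &&\text{for all } r\in R, \label{sysA}\\
 \sum_{j\in N}\big(\rho+1-(\rho+2)\xi_j^r\big)\,v_j(x,y)&=0 &&\text{for all } r\in\{0,\dots,d\}
 \label{sysB}
\end{align}
holds if and only if $y=\hat y(x)$. Hence $\min\{2s,d+1\}$ equations linearize all products
in~$Q$.
\end{theorem}
\begin{proof}
By Condition~\ref{c:w}, both systems hold for $y=\hat y(x)$. For the converse, let
$S=\{j: x_j=1\}$. For any $\lambda\in\R^N$, subtracting $v_j(x,\hat y(x))=0$ yields
\begin{align}
 \sum_{j\in N}\lambda_jv_j(x,y)=\sum_{T\in Q}\omega_T\,\big(y_T-\hat y_T(x)\big),
 \qquad \omega_T=\sum_{j\in T}\lambda_jw_{Tj}. \label{id}
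\end{align}
Call $\lambda$ a \emph{certificate} if $\omega_T<0$ for $T\subseteq S$ and $\omega_T>0$ for
$T\not\subseteq S$. Since $0\le y_T\le1$, every summand on the right of~(\ref{id}) is then
nonnegative, and the sum vanishes only for $y=\hat y(x)$. It therefore suffices to find a
certificate in the span of the multiplier vectors of each system.

Consider~(\ref{sysA}). If $S=\emptyset$, then $\lambda_j=t_j$ is a certificate. Otherwise, take
$\lambda$ from Lemma~\ref{lem:mult}. Let $T\subseteq S$. If $h\notin T$, then $\omega_T<0$ is
clear. If $h\in T$, then $T$ contains some $j\ne h$, and~(\ref{rho}) gives
\[
 \omega_T\le3w_{Th}-\kappa w_{Tj}\le(3\rho-\kappa)\,w_{Tj}<0.
\]
Now let $T$ contain some $j\notin S$. All multipliers are at least $-\kappa$, so that
\[
 \omega_T\ge\lambda_jw_{Tj}-\kappa\sum_{i\in T\setminus\{j\}}w_{Ti}
 \ge(\lambda_j-\rho\kappa)\,w_{Tj}>0.
\]

For~(\ref{sysB}), write $x$ as an affine combination of the points $\xi^r$, and combine the
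equations with the same coefficients. The resulting multipliers are
\begin{align}
 \lambda_j=-1\ \text{ for } j\in S,\qquad \lambda_j=\rho+1\ \text{ for } j\notin S. \label{simple}
\end{align}
Then $\omega_T<0$ for $T\subseteq S$. If $j\in T\setminus S$, then~(\ref{rho}) gives
$\omega_T\ge w_{Tj}>0$.
\end{proof}

The same number of equations suffices for polynomial problems. Suppose that every variable occurs
in~(\ref{eqn}), and let $a^\top x=b$ be the sum of these equations. For $\Delta\ge2$, expand
$x_j(a^\top x)^{\Delta-1}=b^{\Delta-1}x_j$ using $x_i^2=x_i$. Every multilinear monomial of degree
at most $\Delta$ that contains $x_j$ has a positive coefficient on the left. So
Condition~\ref{c:w} holds for the family of all $T$ with $2\le|T|\le\Delta$.

For rational data, the systems~(\ref{sysA}) and~(\ref{sysB}) can be computed in polynomial time.
However, the multipliers in~(\ref{sysA}) have up to $O(sn\log M)$ bits. One more equation reduces
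this to $O(s\log n)$ bits, and a logarithmic factor reduces it to a single bit.

\begin{theorem}\label{thm:small}
Under Condition~\ref{c:w}, the conclusion of Theorem~\ref{thm:main} that $y=\hat y(x)$ also
follows from either of these systems:
\begin{enumerate}
\item[(a)] the $2s+1$ equations $\sum_{j\in N}j^{\,r}v_j=0$, $r=0,\dots,2s$;
\item[(b)] $O(s\log(2n/s))$ equations $\sum_{j\in J}v_j=0$, for a family of sets $J\subseteq N$
that depends only on $n$ and $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be the support of $x\in X$. Since $y\ge0$, we have $v_j\ge0$ for $j\notin S$. We show
that $v=0$. The certificate~(\ref{simple}) then completes the proof.

In case (a), $\sum_jf(j)v_j=0$ holds for every polynomial $f$ of degree at most $2s$. The choice
$f(t)=\prod_{i\in S}(t-i)^2$ gives $v_j=0$ for $j\notin S$. For $j\in S$, the choice
$f(t)=\prod_{i\in S\setminus\{j\}}(t-i)$ then gives $v_j=0$.

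For (b), we use a known property of adjacency matrices of expanders, see \citet{BGIKS} or
\citet[Chapter~13]{FR}. There is a $0/1$ matrix with $n$ columns and $O(s\log(2n/s))$ rows such
that $\sum_{j\in S}|v_j|<\sum_{j\notin S}|v_j|$ for every nonzero $v$ in its kernel and every $S$
with $|S|\le s$. Take its rows and the all-ones row. The latter gives
$\sum_{j\notin S}|v_j|=-\sum_{j\in S}v_j\le\sum_{j\in S}|v_j|$, and so $v=0$.
\end{proof}

Neither this proof nor the one for~(\ref{sysB}) uses $|T|\ge2$. If squares are to be kept as
separate variables $y_{jj}$, then $\min\{2s+1,d+1\}$ equations are therefore enough.

We next drop the equations~(\ref{eqn}) altogether and assume only that $x$ has at most $s$ ones.
This covers inequalities and coefficients of any sign. We use a variable $y_{ij}\in[0,1]$ for
every pair, together with $z_j\in[0,s]$ for $j\in N$ and $\zeta_k\in[0,1]$ for $k=1,\dots,s$. Put
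\begin{gather*}
 \tilde v_j=\sum_{i\ne j}y_{ij}+z_j-(s-1)x_j,\\
 \varphi=\sum_{k=1}^s\zeta_k+\sum_{j\in N}x_j-s,\qquad
 \psi=\sum_{j\in N}z_j-\sum_{k=1}^s(s+1-2k)\,\zeta_k.
\end{gather*}
With $\rho=1$ and $M=100$, consider the $2s$ equations
\begin{equation}\label{sysC}
\begin{gathered}
 \sum_{j\in N}M^{-j}\tilde v_j+\psi+2s\varphi=0,\qquad \sum_{j\in N}M^{j}\tilde v_j+\psi=0,\\
 \sum_{j\in N}M^{jr}\tilde v_j=0\quad\text{for } r=2,\dots,2s-1.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:any}
For every $x\in\{0,1\}^N$ with at most $s$ ones, system~(\ref{sysC}) has a solution
$(y,z,\zeta)$ within the stated bounds, and every such solution satisfies $y_{ij}=x_ix_j$ for all
$i\ne j$.
\end{theorem}
\begin{proof}
Let $S$ be the support of $x$ and $D=s-|S|$. Set $y=\hat y(x)$ and $z=Dx$, and let $\zeta_k=1$ for
$k\le D$ and $\zeta_k=0$ otherwise. Then $\varphi$ and all $\tilde v_j$ vanish. So does $\psi$,
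since $\sum_{k\le D}(s+1-2k)=D(s-D)$. We call this solution the intended one.

Combine the equations with multipliers $\pi\in\R^R$, and put $q=\pi_{-1}+\pi_1$. In the resulting
equation, $y_{ij}$, $z_j$, and $\zeta_k$ have the coefficients
\[
 \lambda_i+\lambda_j,\qquad\lambda_j+q,\qquad\text{and}\qquad 2s\pi_{-1}-(s+1-2k)\,q.
\]
We choose $\pi$ such that each variable with a positive coefficient is at its lower bound in the
intended solution, each variable with a negative coefficient is at its upper bound, and no
$y_{ij}$ has coefficient zero. As in~(\ref{id}), no solution can then deviate from $\hat y(x)$.

If $D=0$, take $\pi$ from Lemma~\ref{lem:mult}. The coefficients of $y$ have the required signs
by the proof of Theorem~\ref{thm:main} with unit weights. We have $99\le t_h-1\le q\le2t_h$.
Hence the coefficient of $z_j$ is at least $99-\kappa>0$, and that of $\zeta_k$ is at least
$2st_h-2(s-1)t_h>0$. This is as required, because $z=0$ and $\zeta=0$ are intended.

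Now let $D\ge1$. Let $\sigma_1$ and $\sigma_2$ belong to $p_S$, and define
\[
 \alpha_{-1}=\frac{s-2D}{2s},\qquad \alpha_0=1+\alpha_{-1}\sigma_1,\qquad
 \alpha_1=1-\alpha_{-1}+\alpha_0\sigma_1-\alpha_{-1}\sigma_2.
\]
We have $|\alpha_{-1}|\le1/2$, and~(\ref{est}) with $h=0$ gives
$0\le\sigma_2\le\sigma_1\le\delta$. It follows that $\alpha_0\ge1/2$ and $\alpha_1\ge1/2$. The
exponents of $t$ in
\[
 g(t)=(\alpha_{-1}/t+\alpha_0+\alpha_1t)\,p_S(t)
\]
lie between $-1$ and $2|S|+1\le2s-1$. The coefficients of $t^{-1}$, $t^0$, and $t^1$ are
$\alpha_{-1}$, $1$, and $1-\alpha_{-1}$. Let $\pi_r$ be the coefficient of $t^r$ for $r\in R$.
Then $q=1$ and $\lambda_j=g(t_j)-1$. So $\lambda_j=-1$ for $j\in S$. For $j\notin S$, we use
$\alpha_{-1}/t_j+\alpha_0\ge0$ and~(\ref{est}) to obtain $\lambda_j\ge M/4-1=24$.

Thus the coefficient of $y_{ij}$ is negative if $i,j\in S$ and positive otherwise. That of $z_j$
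is zero for $j\in S$ and positive otherwise. That of $\zeta_k$ equals $2(k-D)-1$, which is
negative for $k\le D$ and positive for $k>D$.
\end{proof}

\section{Minimum Size of a Linearization}\label{s:lower}

\citet{M17,M18} describes Condition~\ref{c:M} as necessary for a linearization by equations of
type~(\ref{cmp}). Taken literally, this is not so. For $x_1+x_2=1$ and $x_3+x_4=1$, the sets
$B_1=\{3,4\}$ and $B_2=\{1\}$ violate it. But the equations $y_{13}+y_{23}=x_3$,
$y_{14}+y_{24}=x_4$, and $y_{13}+y_{14}=x_1$ imply the missing one, $y_{23}+y_{24}=x_2$. Lower
bounds thus need a different argument, and we give one that applies to constraints of any origin.

A \emph{linearization with $m$ rows} for $X$ and $P$ is a system
\[
 Fy+Gx+Hz\le f,\qquad y\in[0,1]^P,\qquad z\in Z,
\]
with real matrices $F$, $G$, $H$ of $m$ rows, such that for every $x\in X$ there is a solution
$(y,z)$ and every solution has $y=\hat y(x)$. Any row may be an equation instead of an
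inequality. The set $Z$ is an arbitrary fixed subset of a real space of any finite dimension. In
particular, $z$ may comprise integer variables, and constraints on $x$ alone or on $z$ alone are
not counted. We call the linearization \emph{continuous} if $Z$ is convex. All systems of
Sect.~\ref{s:agg} are continuous linearizations.

Call $\eta\in\R^P$ \emph{admissible} at $x\in X$ if $\eta_T\le0$ whenever $\hat y_T(x)=1$ and
$\eta_T\ge0$ whenever $\hat y_T(x)=0$.

\begin{lemma}\label{lem:pert}
Consider a linearization, a point $x\in X$, and a vector $\eta$ admissible at $x$.
\begin{enumerate}
\item[(i)] If $F\eta=0$, then $\eta=0$.
\item[(ii)] Let the linearization be continuous, let $\hat y$ be injective on $X$, and let
$x+\varepsilon u\in\conv X$ for some $\varepsilon>0$. If $F\eta=Gu$, then $\eta=0$ and $u=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
After scaling $\eta$ and $u$ by the same small positive factor, we may assume that
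$\hat y(x)+\eta\in[0,1]^P$ and $x+u\in\conv X$. Let $(\hat y(x),z)$ be a solution for $x$. If
$F\eta=0$, then $(\hat y(x)+\eta,z)$ is a solution too, which proves (i).

For (ii), write $x+u=\sum_\ell\mu_\ell x^\ell$ as a convex combination of points of $X$ with all
$\mu_\ell>0$. Let $(\bar y,\bar z)$ be the same combination of solutions for these points. Since
\[
 F(\bar y+\eta)+Gx+H\bar z=F\bar y+G(x+u)+H\bar z,
\]
the pair $(\bar y+\eta,\bar z)$ satisfies the $m$ rows for $x$. So does its midpoint with
$(\hat y(x),z)$. The $z$-part of this midpoint lies in $Z$, and its $y$-part
$\frac12\bar y+\frac12(\hat y(x)+\eta)$ lies in $[0,1]^P$. The midpoint is thus a solution, and its
$y$-part equals $\hat y(x)$. As $\hat y(x)$ is a vertex of $[0,1]^P$, we obtain $\eta=0$ and
$\hat y(x^\ell)=\hat y(x)$ for all $\ell$. Injectivity gives $u=0$.
\end{proof}

To find admissible vectors, we use a linear version of the van Kampen--Flores theorem for joins,
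cf.\ \citet{Mat}. We derive it from the Borsuk--Ulam theorem, which says that an odd continuous map
from the unit sphere of $\R^{e+1}$ to $\R^m$ has a zero if $m\le e$.

\begin{lemma}\label{lem:BU}
Let $I$ be the disjoint union of blocks $I_k$ with $|I_k|=2c_k+1$ and one extra element. Let
$L:\R^I\to\R^m$ be linear with $m\le2\sum_kc_k$. Then there are a nonzero $\eta\in\ker L$ and a
set $J$, consisting of exactly $c_k$ elements of each block $I_k$, such that $\eta\le0$ on $J$ and
$\eta\ge0$ on $I\setminus J$.
\end{lemma}
\begin{proof}
The vectors $\theta\in\R^I$ that sum to zero on each block form a space of dimension
$2\sum_kc_k+1$. Obtain $\eta(\theta)$ by subtracting from the entries of each block their median,
leaving the extra entry unchanged. This map is odd and continuous, and it vanishes only at
$\theta=0$. By the Borsuk--Ulam theorem, $L\eta(\theta)=0$ for some $\theta\ne0$. After replacing
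$\theta$ by $-\theta$ if necessary, the extra entry is nonnegative. Let $J$ consist of the
positions of the $c_k$ smallest entries of each block.
\end{proof}

\begin{theorem}\label{thm:lower}
In each of the following cases, let $X$ be the set of binary solutions of the given equations, and
let $P$ contain every pair whose product is not identically zero on $X$.
\begin{enumerate}
\item[(a)] For $\sum_{i\in N}x_i=s$ with $s\ge2$ and $n\ge2s+2$, every continuous linearization
has at least $2s$ rows.
\item[(b)] For $x_{2k-1}+x_{2k}=1$, $k=1,\dots,d$, with $n=2d\ge4$, every continuous linearization
has at least $d+1$ rows.
\item[(c)] Let the sets $A_k$ partition $N$, and let $b^k$ be positive integers with
$|A_k|\ge2b^k+1$ and $s=\sum_kb^k\ge2$. For $\sum_{i\in A_k}x_i=b^k$, $k\in K$, every
linearization has at least $2s-1$ rows, even if it uses further integer variables.
\end{enumerate}
\end{theorem}
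\begin{proof}
In all cases, each $x\in X$ has at least two ones, so $\hat y$ is injective on $X$.

(a) Suppose that $m\le2s-1$. Apply Lemma~\ref{lem:BU} to the map $u\mapsto(\sum_iu_i,Gu)$,
restricted to $2s+2$ coordinates, with one block of size $2s+1$. We obtain $u\ne0$ with
$\sum_iu_i=0$ and $Gu=0$, and a set $J$ of size $s$ such that $u\le0$ on $J$ and $u\ge0$
elsewhere. Let $x$ be the incidence vector of $J$. For small $\varepsilon>0$, the point
$x+\varepsilon u$ lies in $[0,1]^N$ and has coordinate sum $s$, so it belongs to $\conv X$. This
contradicts Lemma~\ref{lem:pert}(ii) with $\eta=0$.

(b) Suppose that $m\le d$. Let $V$ be the space of all $u\in\R^N$ with $u_1=\dots=u_4=0$ and
$u_{2k-1}+u_{2k}=0$ for $k\ge3$. Given $u\in V$, any feasible choice of $x_1,\dots,x_4$ extends to
an $x\in X$ with $x+\varepsilon u\in\conv X$ for small $\varepsilon>0$: in each remaining
equation, put the one where $u$ is nonpositive. By Lemma~\ref{lem:pert}(ii) with $\eta=0$, the map
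$G$ is injective on $V$. Since $\dim V=d-2$, the quotient $\R^m/GV$ has dimension at most two.

Apply Lemma~\ref{lem:BU} to $F$ modulo $GV$, restricted to the pairs $\{1,3\}$, $\{1,4\}$,
$\{2,3\}$, $\{2,4\}$, with one block of size three. We obtain $\eta\ne0$ and $u\in V$ with
$F\eta=Gu$, where $\eta$ is nonpositive on one of these pairs and nonnegative elsewhere. Set the
two variables of that pair to one and extend to $x\in X$ as above. Then $\eta$ is admissible at
$x$, which contradicts Lemma~\ref{lem:pert}(ii).

(c) Suppose that $m\le2s-2$, and assume that $1\in K$. Fix distinct $o,o'\in A_1$. Put $c_1=b^1-1$
and $c_k=b^k$ for $k\ne1$, so that $\sum_kc_k=s-1$. For each $k$ with $c_k>0$, choose $2c_k+1$
elements $j$ of $A_k\setminus\{o,o'\}$, and let the pairs $\{o,j\}$ form a block. As the extra
element, take any pair in $P$ that contains $o'$. Lemma~\ref{lem:BU} gives a vector $\eta\ne0$,
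supported on these pairs, with $F\eta=0$, and a set $J$. Let $x$ have its ones at $o$ and at all
$j$ with $\{o,j\}\in J$. Then $x\in X$ and $x_{o'}=0$, so $\eta$ is admissible at $x$. This
contradicts Lemma~\ref{lem:pert}(i).
\end{proof}

All of these problems satisfy Condition~\ref{c:M} with $B_k=N$. By Theorem~\ref{thm:main}, the
minimum number of rows of a continuous linearization is therefore exactly $2s$ in case (a) and
exactly $d+1$ in case (b). In case (c), which includes the quadratic semi-assignment problem with
at least three choices per item, Theorem~\ref{thm:main} is optimal up to one row.
Theorem~\ref{thm:any} is optimal for $s\ge2$ and $n\ge2s+2$, since a linearization for all vectors
with at most $s$ ones is also one for case (a).

Large multipliers are needed to get down to $2s$ rows, and our theorems say nothing about
fractional $x$. The next result shows that neither drawback can be removed entirely.

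\begin{theorem}\label{thm:price}
In case (a) of Theorem~\ref{thm:lower}, consider a continuous linearization with $m$ rows.
\begin{enumerate}
\item[(a)] If the entries of $G$ are integers in $[-W,W]$, then $(2sW+1)^m\ge\binom ns$.
\item[(b)] If it implies $y_{ij}\le x_i$ for all $i\ne j$ and all $x\in\conv X$, then $m\ge n-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pert}(ii) with $\eta=0$ and $u=x'-x$, distinct points $x,x'\in X$ have distinct
images under $G$. These images are integer points of $[-sW,sW]^m$, which proves (a).

For (b), suppose that $m\le n-2$. Then there is some $u\ne0$ with $Gu=0$ and $\sum_iu_i=0$. The
set $I=\{i:u_i<0\}$ is nonempty, and after a change of sign we may assume that $|I|\le n/2$. Let
$x'$ be zero on $I$ and equal to $s/(n-|I|)\in(0,1)$ elsewhere. For small $\varepsilon>0$, both
$x'$ and $x''=x'-\varepsilon u$ lie in $\conv X$. A convex combination of solutions for points of
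$X$ gives a solution $(\bar y,\bar z)$ for $x''$. It satisfies
$\sum_{j\ne i}\bar y_{ij}=(s-1)x''_i>0$ for $i\in I$. As $Gx'=Gx''$, it is also a solution for
$x'$, although $x'_i=0$.
\end{proof}

\section{Applications}\label{s:apps}

We now determine, up to a constant factor, the minimum number of rows for the two problems that
serve as examples in \citet{M17}.

\subsection{Quadratic Assignment Problem}

Let $X$ be the set of permutation matrices $(x_{ip})$ of order $\nu\ge3$, so that $n=\nu^2$ and
$s=\nu$. There is a variable $y_{ipjq}=y_{jqip}$ for each product $x_{ip}x_{jq}$ with $i\ne j$ and
$p\ne q$. The smallest compact linearization given by \citet{M18} has $\nu^3-\nu^2$ equations. The
formulations of \citet{BS} and of \citet{KB} have $\Theta(\nu^2)$ constraints. The latter has far
fewer variables, as it does not represent the individual products.

Condition~\ref{c:w} holds with $\rho=1$ for
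\[
 v_{ip}=\sum_{j\ne i}\sum_{q\ne p}y_{ipjq}-(\nu-1)\,x_{ip}.
\]
So $2\nu$ equations suffice by Theorem~\ref{thm:main}. With one more equation, the multipliers can
be bounded by $\nu^2$:
\[
 \sum_pv_{ip}=0\quad\text{and}\quad\sum_pp\,v_{ip}=0\quad\text{for all } i,\qquad
 \sum_i\sum_pp^2\,v_{ip}=0.
\]
To see this, let $x$ assign each $i$ to $p_i$. The equations imply
$\sum_i\sum_p(p-p_i)^2v_{ip}=0$. Since $v_{ip}\ge0$ for $p\ne p_i$, all of these values vanish.
The first group of equations then gives $v=0$, and the certificate~(\ref{simple}) yields
$y=\hat y(x)$. Together with the assignment constraints, this is an exact formulation with
$4\nu+1$ equations in which only $x$ is required to be integral.

Conversely, every linearization has at least $\nu-1$ rows. Otherwise, the $\nu-1$ columns of $F$
that belong to $x_{\nu\nu}x_{ii}$, $i\le\nu-2$, and to $x_{1\nu}x_{\nu1}$ have a linear dependency
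$\eta\ne0$. We may assume that its entry for the last product is nonnegative. Take the permutation
that fixes $\nu$ and all $i\le\nu-2$ with a negative entry, and that permutes the remaining
indices in one cycle. This cycle contains $\nu-1$, so no other $i\le\nu-2$ is fixed. Then $\eta$
is admissible at this permutation, contrary to Lemma~\ref{lem:pert}(i).

\subsection{Symmetric Quadratic Traveling Salesman Problem}

Let $X$ be the set of tours in the complete graph on $\nu\ge4$ vertices, so that
$n=\binom\nu2$ and $s=\nu$. The products belong to the pairs of adjacent edges. The linearization
of \citet{FH} has $\nu(\nu-1)$ equations, one for each edge and each of its ends. In a tour, every
edge is adjacent to exactly two others. So Condition~\ref{c:w} holds with $\rho=1$ for
\[
 v_e=\sum_{e'\text{ adjacent to }e}y_{ee'}-2x_e,
\]
and Theorem~\ref{thm:main} reduces the number of linearization equations to $2\nu$.

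Conversely, at least $\lfloor\nu/3\rfloor$ rows are needed. Choose that many disjoint triples
$(i,j,k)$ of vertices, and consider the products $x_{ij}x_{jk}$. With fewer rows, their columns
in $F$ have a linear dependency $\eta\ne0$. Take a tour that visits each triple consecutively, in
the order $i,j,k$ if its entry of $\eta$ is negative and in the order $j,i,k$ otherwise. Then
$\eta$ is admissible at this tour, again contrary to Lemma~\ref{lem:pert}(i).

\section{Conclusion}

The equations of a compact linearization can be replaced by $\min\{2s,d+1\}$ linear combinations
without losing exactness, and both terms are best possible among all continuous linearizations.
With further continuous variables, $2s$ equations also suffice for arbitrary constraints. For the
quadratic assignment problem, the minimum number of rows lies between $\nu-1$ and $2\nu$, and for
the symmetric quadratic traveling salesman problem, it lies between $\lfloor\nu/3\rfloor$ and
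$2\nu$. We have not determined the exact constants for these two problems. It also remains to be
tested whether the systems with small multipliers are useful as exact starting formulations to
which the equations~(\ref{cmp}) are added only when violated.

\begin{thebibliography}{99}

\bibitem[Bazaraa and Sherali(1980)]{BS}
Bazaraa MS, Sherali HD (1980) Benders' partitioning scheme applied to a new formulation of the
quadratic assignment problem. Naval Res Logist Quart 27:29--41

\bibitem[Berinde et~al.(2008)]{BGIKS}
Berinde R, Gilbert AC, Indyk P, Karloff H, Strauss MJ (2008) Combining geometry and combinatorics:
a unified approach to sparse signal recovery. In: Proc 46th Allerton Conference on Communication,
Control, and Computing

\bibitem[Donoho and Tanner(2005)]{DT05}
Donoho DL, Tanner J (2005) Sparse nonnegative solution of underdetermined linear equations by
linear programming. Proc Natl Acad Sci USA 102:9446--9451

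\bibitem[Donoho and Tanner(2010)]{DT10}
Donoho DL, Tanner J (2010) Counting the faces of randomly-projected hypercubes and orthants, with
applications. Discrete Comput Geom 43:522--541

\bibitem[Fischer and Helmberg(2013)]{FH}
Fischer A, Helmberg C (2013) The symmetric quadratic traveling salesman problem. Math Program
142:205--254

\bibitem[Fortet(1960)]{Fortet}
Fortet R (1960) Applications de l'alg\`ebre de Boole en recherche op\'erationnelle. Rev Fran\c{c}aise
Rech Op\'er 4:17--26

\bibitem[Foucart and Rauhut(2013)]{FR}
Foucart S, Rauhut H (2013) A Mathematical Introduction to Compressive Sensing. Birkh\"auser

\bibitem[Gale(1963)]{Gale}
Gale D (1963) Neighborly and cyclic polytopes. Proc Sympos Pure Math 7:225--232

\bibitem[Glover(1975)]{Glover}
Glover F (1975) Improved linear integer programming formulations of nonlinear integer problems.
Manage Sci 22:455--460

\bibitem[Glover and Woolsey(1974)]{GW}
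Glover F, Woolsey E (1974) Converting the 0-1 polynomial programming problem to a 0-1 linear
program. Oper Res 22:180--182

\bibitem[Kaufman and Broeckx(1978)]{KB}
Kaufman L, Broeckx F (1978) An algorithm for the quadratic assignment problem using Benders'
decomposition. Eur J Oper Res 2(3)

\bibitem[Liberti(2007)]{Liberti}
Liberti L (2007) Compact linearization for binary quadratic problems. 4OR 5:231--245

\bibitem[Mallach(2016)]{M16}
Mallach S (2016) Compact linearization for binary quadratic problems subject to assignment
constraints. arXiv:1610.05375

\bibitem[Mallach(2017)]{M17}
Mallach S (2017) Compact linearization for binary quadratic problems subject to linear equations.
arXiv:1712.05872

\bibitem[Mallach(2018)]{M18}
Mallach S (2018) Compact linearization for binary quadratic problems comprising linear
constraints. arXiv:1808.08806

\bibitem[Mallach(2021)]{M21}
Mallach S (2021) Inductive linearization for binary quadratic programs with linear constraints.
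4OR 19:549--570

\bibitem[Mart\'inez-Sandoval and Padrol(2019)]{MP}
Mart\'inez-Sandoval L, Padrol A (2019) The convex dimension of hypergraphs and the hypersimplicial
Van Kampen--Flores theorem. arXiv:1909.01189

\bibitem[Matou\v{s}ek(2003)]{Mat}
Matou\v{s}ek J (2003) Using the Borsuk--Ulam Theorem. Springer

\bibitem[Punnen and Kaur(2024)]{PK}
Punnen AP, Kaur N (2024) Revisiting some classical linearizations of the quadratic binary
optimization problem. arXiv:2404.09437

\bibitem[Sanyal(2009)]{Sanyal}
Sanyal R (2009) Topological obstructions for vertex numbers of Minkowski sums. J Combin Theory
Ser A 116:168--179

\end{thebibliography}

\end{document}
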